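\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{Tight Bounds on the Approximation of Matroids\\
by Entropy and Other Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devanur, Dughmi, Schwartz, Sharma and Singh proposed comparing two classes of submodular functions by the factor within which one approximates the other. We take matroid rank functions as the input class. The output class is any class of monotone submodular functions that is closed under non-negative combinations, grouping of elements and conditioning. Examples are coverage functions, sums of dimension functions of subspaces, and the cone generated by entropy functions. Unless the output class is dense among all monotone submodular functions, we show that it does essentially no better than a function with a single non-zero value:
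\begin{itemize}
\item The best factor for matroids of rank $r$ is $r^{1-o(1)}$. For every fixed $\varepsilon>0$, a factor of $r^{1-\varepsilon}$ is already necessary on ground sets of size polynomial in $r$.
\item If the approximation must preserve the dependencies of the matroid, the best factor on $n$ elements is $n^{1-o(1)}$.
\end{itemize}
As an application, we find functional dependencies on $n$ attributes, each taking $N$ values, that allow at most $N^{n^{\varepsilon}}$ tuples, although Shannon's inequalities prove no bound better than $N^{\Omega(n)}$.
\end{abstract}

\section{Introduction}
Many monotone submodular functions measure information. The joint entropy of a set of random variables is the basic example, and coverage functions and rank functions of linear matroids are limits of scaled entropy functions. Conversely, most arguments about entropy use only Shannon's inequalities, which say exactly that entropy is monotone and submodular. Zhang and Yeung~\cite{ZY} discovered that entropy obeys further inequalities, so the two classes differ. In their inequality the difference is a few percent. How large can it become?

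Devanur et al.~\cite{DDSSS} give a framework for such questions. A function $g$ \emph{$\theta$-approximates} $f$ if $f(S)\le g(S)\le\theta f(S)$ for all $S$, and one asks for the least $\theta$ with which a class $\G$ approximates every member of a larger class. They treat several pairs of classes, each by its own argument. In particular, they observe that coverage functions are polynomially far from matroid rank functions, because the former have short approximate descriptions and the latter do not. The definition of an entropy function offers no short description, since the alphabets are unbounded. One might therefore hope that entropy functions, or some richer class, approximate matroids well.

We show that no class with three natural closure properties does so, unless it is dense. There is a precedent in metric embeddings, the analogy that guides~\cite{DDSSS}. Mendel and Naor~\cite{MN} proved that a family of metric spaces either contains all finite metrics almost isometrically or incurs distortion at least a power of $\log n$. There the exponent obtained depends on the family. Here it is the same for every class, and it is the largest possible. An application to size bounds for database relations appears in Appendix~\ref{app:db}.

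\subsection{Our Results and Techniques}
A matroid of rank $r$ has a trivial $r$-approximation: give the value $r$ to every set that contains a non-loop. Theorem~\ref{thm:rank} shows that this is optimal up to a factor $r^{o(1)}$ for every \emph{proper hereditary} class, as defined in Section~\ref{sec:prelim}. The trivial approximation also preserves dependencies, in that an element spanned by a set adds nothing to the value of that set. Among approximations with this property, it is optimal up to $n^{o(1)}$ even in terms of the size $n$ of the ground set (Theorem~\ref{thm:dep}). Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Input Class} & \textbf{Output Class} & \textbf{Upper Bound} & \textbf{Lower Bound}\\
\hline
Matroids of rank $r$ & $\G$ & $r$ & $r^{1-o(1)}$\\
\hline
Matroids on $n$ elements & $\G$, dependencies preserved & $n$ & $n^{1-o(1)}$\\
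\hline
\end{tabular}
\caption{The bounds hold for every proper hereditary class $\G$, and in particular for entropy functions and their non-negative combinations.}
\label{tab:results}
\end{table}

The lower bounds amplify a single inequality, valid for $\G$ and violated by some matroid, into one saying that sets of very small rank are on average almost as valuable as large independent sets. There are three ingredients.

The first is a way to compose inequalities. Tensor products would be the natural tool, but matroids need not have them. We instead wire many copies of the violating matroid along a sparse random graph. This yields a polynomial gap whose exponent is small and depends on the class, because the low-rank sets grow in rank almost as fast as the independent sets.

The other two ingredients bring the exponent to $1$. A Cartesian power shrinks the low-rank sets to twice the rank of a single element while keeping the gap large. Repeated conditioning then gives an inequality that reduces rank by an arbitrarily large factor and loses only a factor $2$ in value. Composing this inequality with itself proves Theorem~\ref{thm:rank}. For Theorem~\ref{thm:dep}, we pack all copies into a ground set of linear size, and let the dependencies of each copy take effect only in the presence of a designated set of elements.

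\subsection{Related Work}
Building on Goemans et al.~\cite{GHIM}, Balcan and Harvey~\cite{BH} and Badanidiyuru et al.~\cite{BDF}, Devanur et al.~\cite{DDSSS} placed the factor for approximating monotone submodular functions by coverage functions between $\Omega(n^{1/3}/\log^2n)$ and $O(\sqrt n\log n)$. Lower bounds for other output classes were given by Beideman et al.~\cite{BCCX} for hypergraph cuts and by Dobzinski et al.~\cite{DFFP} for gross substitutes.

Ingleton~\cite{Ing} and Zhang and Yeung~\cite{ZY} separated linear rank functions and entropy functions, respectively, from general submodular functions. Mat\'u\v{s}~\cite{Mat07} found infinitely many independent entropy inequalities. Abo Khamis, Ngo and Suciu~\cite{ANS} used the Zhang--Yeung inequality to show that the bound on query size derived from Shannon's inequalities is not tight; see also~\cite{GT,Suciu}. Recent separations concern acyclic dependencies~\cite{MR} and width parameters~\cite{LMS}. A fixed inequality or query yields a constant ratio between values or exponents, whereas we determine the order of the worst ratio.

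The closest amplification result is due to Blasiak, Kleinberg and Lubetzky~\cite{BKL}. They use lexicographic products to turn rank inequalities into a polynomial gap between linear and non-linear index coding, and we share their idea of applying one inequality repeatedly to groups of elements. Las Vergnas~\cite{LV} showed that tensor products of matroids need not exist, and B\'erczi et al.~\cite{BGILMS} related this failure to Ingleton's inequality. Our method of turning an expanding set system into a submodular function (Lemma~\ref{lem:trunc}) abstracts the matroid construction of~\cite{BH}. We also use the standard fact that conditioning on independent samples removes correlations, as in~\cite{RT}, and the recurrence from the analysis of the greedy algorithm~\cite{NWF}.

\subsection{Preliminaries and Formal Statement of Results}\label{sec:prelim}
All ground sets are finite. A \emph{polymatroid} is a monotone submodular function $f$ with $f(\emptyset)=0$. We write $f(X\mid Z)=f(X\cup Z)-f(Z)$ and omit braces around singletons. We identify a matroid with its rank function, that is, with an integer-valued polymatroid whose singletons have value at most $1$. Given a function $g$ on subsets of $U$ and a map $\varphi:V\to2^U$, the function $X\mapsto g(\bigcup_{v\in X}\varphi(v))$ is a \emph{grouping} of $g$. Restrictions are a special case. By a theorem of Helgason~\cite{Hel}, every integer-valued polymatroid $f$ is a grouping of a matroid on $\sum_vf(v)$ elements, where the sets $\varphi(v)$ partition the ground set.

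\begin{definition}[Hereditary class]
A class $\G$ of polymatroids, not all zero, is \emph{hereditary} if it is closed under non-negative linear combinations, grouping, and conditioning $g\mapsto g(\cdot\mid Z)$. It is \emph{proper} if some polymatroid is not a pointwise limit of members of $\G$.
\end{definition}

A hereditary class that is not proper $(1+\varepsilon)$-approximates every polymatroid $f$, for every $\varepsilon>0$. Indeed, take $g$ close to $f$, use grouping to send the elements with $f(v)=0$ to $\emptyset$, and rescale.

\begin{definition}[Entropy function]
A function $g$ is an \emph{entropy function} if there are finitely valued random variables $(\xi_v)_{v\in U}$ with $g(X)=H((\xi_v)_{v\in X})$ for all $X\subseteq U$.
\end{definition}

Non-negative combinations of entropy functions form a hereditary class, since a conditional entropy is an average of entropies. By~\cite{ZY}, its members satisfy
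\[
g(a)+2g(c)+2g(d)+g(ab)+4g(acd)+g(bcd)\le 3g(ac)+3g(ad)+3g(cd)+g(bc)+g(bd).
\]
Consider the polymatroid with value $2$ on singletons, $3$ on pairs other than $ab$, and $4$ on all other non-empty sets. It gives $34$ on the left and $33$ on the right, so the class is proper. The pointwise closure of the class is again proper and hereditary, and contains all algebraic matroids~\cite{Mat24}. Likewise, non-negative combinations of functions $X\mapsto\dim\sum_{v\in X}V_v$, for subspaces $V_v$ over arbitrary fields, form a hereditary class that is proper by~\cite{Ing}.

\begin{definition}[Preserving dependencies]
A polymatroid $g$ \emph{preserves the dependencies} of a matroid $f$ if $g(v\mid X)=0$ whenever $f(v\mid X)=0$.
\end{definition}

\begin{theorem}\label{thm:rank}
Let $\G$ be a proper hereditary class. Then every matroid of rank $r$ is $r$-approximated by a function in $\G$. Moreover, for every $\varepsilon>0$ there is a constant $C$ such that, for all large $r$, some matroid of rank $r$ on at most $r^C$ elements is not $r^{1-\varepsilon}$-approximated by any function in $\G$.
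\end{theorem}

\begin{theorem}\label{thm:dep}
Let $\G$ be a proper hereditary class. Then every matroid on $n$ elements is $n$-approximated by a function in $\G$ that preserves its dependencies. Moreover, for every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some matroid of rank at least $cn$ on an $n$-element set $U$ has the following property. Every $g\in\G$ that preserves its dependencies satisfies
\[
g(U)\le n^{\varepsilon}\max_{v\in U}g(v).
\]
In particular, no such $g$ approximates the matroid within a factor below $cn^{1-\varepsilon}$.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:rank} and~\ref{sec:dep}. From now on $\G$ is a fixed proper hereditary class, and constants may depend on it.

\section{Approximating Matroid Rank Functions by a Hereditary Class}\label{sec:rank}
In this section we prove Theorem~\ref{thm:rank}. We record inequalities for $\G$ in the following form.

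\begin{definition}[Gadget]
Let $\tau,\kappa,\sigma$ be positive integers and let $\lambda>0$. A \emph{gadget of type $(\tau,\kappa,\sigma,\lambda)$} consists of a rational-valued polymatroid $p$ on a set $E$, with $p(e)\le1$ for all $e$, and two non-empty finite lists, with repetitions allowed:
\begin{itemize}
\item \emph{rows}, which are ordered sets $T\subseteq E$ with $|T|=p(T)=\tau$;
\item \emph{outputs}, which are sets $S\subseteq E$ given as a union of $\kappa$ \emph{pieces} $S_1,\dots,S_\kappa$, with $p(S_j)\le\sigma$ for all $j$ and $p(S)=\sum_jp(S_j)$.
\end{itemize}
For a uniformly random row $T$ and output $S$, we require
\begin{equation}\label{eq:gadget}
\Ex g(T)\le\lambda\Ex g(S)\qquad\text{for all $g\in\G$ on $E$.}
\end{equation}
In a \emph{$k$-sampled} gadget, \eqref{eq:gadget} is required only with $T$ replaced by a uniformly random $k$-subset of $T$.
\end{definition}

If $g\in\G$ $\theta$-approximates the polymatroid of a gadget, then \eqref{eq:gadget} gives
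\begin{equation}\label{eq:gap}
\theta\ge\frac{\tau}{\lambda\kappa\sigma}.
\end{equation}

For a gadget $\Gamma$ and a positive integer $j$, let $j\Gamma$ be the direct sum of $j$ copies of $\Gamma$, in which each row or output is the union of the $j$ copies of one row or output of $\Gamma$. Grouping the copies of each element shows that $j\Gamma$ has type $(j\tau,j\kappa,\sigma,\lambda)$. Its lists have the same lengths as those of $\Gamma$.

We need three lemmas, whose proofs are in Appendices~\ref{app:base}, \ref{app:compose} and~\ref{app:grid}. The first provides a starting point and the second composes gadgets.

\begin{lemma}\label{lem:base}
There is a gadget of type $(\tau,1,\sigma,\lambda)$ with $\lambda(\sigma+1)<\tau$.
\end{lemma}

\begin{lemma}\label{lem:compose}
For $i=1,\dots,L$, let $\Gamma_i$ be a gadget of type $(\tau_i,\kappa_i,\sigma_i,\lambda_i)$ with polymatroid $p_i$, having $D\ge2$ rows and $D$ outputs. Suppose that $\kappa_i=\tau_{i+1}$ for $i<L$, and put $\sigma=\max_i\sigma_i$. Then there is a gadget of type
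\[
\Bigl(\tau_1,\ 1,\ 2(\sigma+1)\kappa_L\prod_i(\sigma_i+1),\ \prod_i\lambda_i\Bigr).
\]
Its polymatroid $p$ and ground set $E$ satisfy $p(E)=\tau_1$ and $|E|\le\tau_1^6C_0^L$, where $C_0$ depends only on $D$ and $\sigma$. If $q$ is a positive integer and all $qp_i$ are integer-valued, then so is $qp$. If $\Gamma_1$ is only $k$-sampled, the same holds with a $k$-sampled gadget in the conclusion.
\end{lemma}

A common length $D$ can always be reached by repeating lists. The third lemma holds for all polymatroids. A \emph{line in direction $i$} in the grid $[m]^y$ is obtained by fixing all coordinates but the $i$th. A \emph{diagonal} is a set of $m$ points, no two of which agree in any coordinate.

\begin{lemma}\label{lem:grid}
Fix $y$ and $k$, and let $m$ be large enough in terms of them. For a polymatroid $g$ on $[m]^y$, let $\ell_i$ be the expected value of a uniform $k$-subset of a uniform line in direction $i$. Then a uniform diagonal $\Delta$ satisfies
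\[
\Ex g(\Delta)\le\frac{2m}{k}\sum_{i=1}^y\ell_i.
\]
\end{lemma}

The next lemma is the main step. Its last two parameters are absolute constants, however large $K$ is and however weak the inequality of Lemma~\ref{lem:base} may be.

\begin{lemma}\label{lem:main}
For every positive integer $K$ there are $\kappa$ and a gadget of type $(K\kappa,\kappa,2,2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a large gap.}
Let $\Gamma$, of type $(\tau,1,\sigma,\lambda)$, be given by Lemma~\ref{lem:base}. Since $\tau>\lambda(\sigma+1)$, we can choose $L$ so that $k=\tau^L$ and $y=4(\sigma+1)^{L+1}$ satisfy
\begin{equation}\label{eq:k}
k\ge2Ky\lambda^L.
\end{equation}
Let $m=K\kappa\ge k$ be a multiple of $K$ that is large enough for Lemma~\ref{lem:grid}. Let $\Gamma_0$ be the cardinality function on $[m]$, with the single row $[m]$ and with all $k$-tuples of distinct singletons as outputs. It is a $k$-sampled gadget of type $(m,k,1,1)$. Applying Lemma~\ref{lem:compose} to $\Gamma_0,\tau^{L-1}\Gamma,\dots,\tau\Gamma,\Gamma$ gives a $k$-sampled gadget of type $(m,1,y,\lambda^L)$. Denote its polymatroid by $p$ and its ground set by $E$.

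\emph{Step 2: pieces of value at most two.}
Let $\pi_i$ be the coordinate projections of $E^y$, and define the polymatroid
\[
p'(X)=\frac1y\sum_{i=1}^yp(\pi_i(X)),\qquad X\subseteq E^y.
\]
A new row $T'$ is a uniform diagonal of $T^1\times\dots\times T^y$, where the $T^j$ are independent uniform rows. A new output $S'$ is a product set: in a uniformly chosen coordinate $i$ it has a uniform output $S$, and in each coordinate $j\ne i$ it has a single uniform element of $T^j$. Singletons have $p'$-value at most $1$. Also $p'(T')=m$ and $p'(S')\le(y+y-1)/y\le2$.

Let $g\in\G$ be a function on $E^y$. Apply Lemma~\ref{lem:grid} to $T^1\times\dots\times T^y$ and average over the rows. Fixing all coordinates but the $i$th turns $g$ into a member of $\G$ on $E$. So Step 1 bounds the average of $\ell_i$ by $\lambda^L\Ex[g(S')\mid i]$. By \eqref{eq:k},
\[
\Ex g(T')\le\frac{2m}{k}\,y\lambda^L\Ex g(S')\le\kappa\Ex g(S').
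\]
We have obtained a gadget of type $(K\kappa,1,2,\kappa)$.

\emph{Step 3: a loss of at most two.}
Take the direct sum of $\kappa$ copies of this gadget. The rows are all rows of all copies. An output consists of one output from each copy, chosen independently. It has $\kappa$ pieces of value at most $2$, and their values add up.

To verify \eqref{eq:gadget}, fix $g\in\G$ and let $b$ be its average value on the rows. Order the copies uniformly at random. Let $Z_j$ be the union of the pieces chosen in the first $j$ copies, and put $a_j=\Ex g(Z_j)$. Given the order and $Z_{j-1}$, the restriction of $g(\cdot\mid Z_{j-1})$ to the $j$th copy belongs to $\G$. Hence, for a uniform row $T$ of that copy,
\[
\kappa(a_j-a_{j-1})\overset{\text{(i)}}{\ge}\Ex g(T\mid Z_{j-1})\overset{\text{(ii)}}{\ge}b-a_{j-1}.
\]
Inequality (i) is Step 2. Inequality (ii) uses monotonicity and the fact that $T$ is uniform among all rows. Thus $b-a_\kappa\le(1-1/\kappa)^\kappa b\le b/2$, that is, $b\le2a_\kappa$.
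\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\hspace*{\fill}\\
\textbf{Upper Bound:}
Take a non-zero function in $\G$, with ground set $U'$. Group it by sending each non-loop of the matroid to $U'$ and each loop to $\emptyset$. After scaling, the result equals $r$ on sets of positive rank and $0$ on all other sets.

\medskip\noindent\textbf{Lower Bound:}
Assume $\varepsilon<1$ and choose $K$ with $K^{\varepsilon/2}\ge6$. Let $\Gamma$ be the gadget of Lemma~\ref{lem:main}, and let $q$ be a common denominator of its values. Apply Lemma~\ref{lem:compose} to $K^{L-1}\Gamma,\dots,K\Gamma,\Gamma$. Here $D$, $q$ and $\kappa$ do not depend on $L$. We obtain a gadget of type $(\kappa K^L,1,6\kappa3^L,2^L)$ on $2^{O(L)}$ elements. By \eqref{eq:gap}, a function in $\G$ can $\theta$-approximate its polymatroid $p$ only if
\[
\theta\ge\tfrac16(K/6)^L\ge\tfrac16(K^L)^{1-\varepsilon/2}.
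\]
By Helgason's theorem, $qp$ is a grouping of a matroid of rank $q\kappa K^L$ on $2^{O(L)}$ elements. Given $r$, take the largest $L$ with $q\kappa K^L\le r$, and add coloops until the rank is $r$. This matroid has $r^{O(1)}$ elements. Any $\theta$-approximation of it in $\G$ yields one of $p$, by grouping and scaling. Since $K^L=\Omega(r)$, we get $\theta=\Omega(r^{1-\varepsilon/2})$, which exceeds $r^{1-\varepsilon}$ for large $r$.
\end{proof}

Closure under conditioning cannot be dropped. Fix $0<\delta<1$ and consider the non-negative combinations of functions $f^{1-\delta}$, where $f$ ranges over all polymatroids. This class is closed under grouping and $r^\delta$-approximates every matroid of rank $r$. On three elements it is a closed cone, since its normalized generators form a compact set. It omits $\min\{|X|,2\}$, which spans an extreme ray of the cone of polymatroids and is not of the form $f^{1-\delta}$.

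\section{Approximating Matroid Rank Functions with Dependencies Preserved}\label{sec:dep}
In this section we prove Theorem~\ref{thm:dep}. The following lemma, also used in Appendix~\ref{app:compose}, builds a polymatroid from a submodular function that is under control only on small sets.

\begin{lemma}\label{lem:trunc}
Let $\Phi$ be submodular and let $s$ be monotone and subadditive, with $\Phi(\emptyset)=s(\emptyset)=0$. Let $t,\rho\ge0$. Suppose that $\Phi(Y)\ge0$ whenever $s(Y)\le t$, and that $\Phi(Y)\ge\rho$ whenever $t/2<s(Y)\le t$. Then
\[
f(X)=\min\bigl(\{\rho\}\cup\{\Phi(Y):Y\supseteq X,\ s(Y)\le t/2\}\bigr)
\]
is a polymatroid.
\end{lemma}

\begin{proof}
Clearly $f$ is monotone and $f(\emptyset)=0$. If $f(X)=\rho$ or $f(X')=\rho$, the submodular inequality for $X,X'$ follows from monotonicity and $f\le\rho$. Otherwise let $Y,Y'$ attain the two minima. Then $\Phi(Y\cap Y')\ge f(X\cap X')$. Since $s(Y\cup Y')\le t$, the set $Y\cup Y'$ either takes part in the minimum for $X\cup X'$ or has value at least $\rho$. In both cases $\Phi(Y\cup Y')\ge f(X\cup X')$. Now use the submodularity of $\Phi$.
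\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
\hspace*{\fill}\\
\textbf{Upper Bound:}
The function in the upper bound of Theorem~\ref{thm:rank} preserves dependencies, and $r\le n$.

\medskip\noindent\textbf{Lower Bound:}
Choose an integer $J\ge2$ with $J^{\varepsilon/2}\ge2$. Take the gadget of Lemma~\ref{lem:main} for $K=4J$, with polymatroid $p$ and common denominator $q$, and put $a=2q\kappa$. Apply Helgason's theorem to $q\min\{p,K\kappa\}$. We get a matroid $M$ of rank $2Ja$ in which every row becomes a spanning set and every output becomes a set of rank at most $a$. Let $E$ be the ground set of $M$ and let $\mu=|E|$. For each output choose an $a$-element subset of $E$ whose span contains it. This gives sets $B_1,\dots,B_D$, where we may assume $D\ge2$, such that
\begin{equation}\label{eq:M}
g(E)\le\frac2D\sum_{j=1}^Dg(B_j)\qquad\text{for every $g\in\G$ preserving the dependencies of $M$.}
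\end{equation}

Put $\delta=1/(2\mu)$ and $\gamma=4^{-1/\delta}/2$. Let $L$ be the largest integer with $4\mu DLJ^L\le\gamma n$, and put $x_i=DLJ^{L-i}$. Then $x_0=\Omega(n)$.

\emph{Placing copies of $M$.}
Consider the complete $D$-ary tree of depth $L$. Each node $u$ at depth $i$ receives a set $X_u\subseteq U$ of size $2Jax_i$, which is arbitrary at the root. If $u$ is internal, choose a uniformly random set $N_u\subseteq U\setminus X_u$ of size $(\mu-2Ja+a)x_i$. Let $F_u$ consist of $ax_i$ elements of $N_u$. On the $\mu x_i$ elements of $E_u=X_u\cup(N_u\setminus F_u)$, place a direct sum $M_u$ of $x_i$ copies of $M$ that has $X_u$ as a basis. The $j$th child of $u$ receives $F_u$ together with all $x_i$ copies of $B_j$. This set has the required size $2ax_i=2Jax_{i+1}$. Note that $|N_u|\le\mu x_i\le\mu|F_u|$.

For a family $\A$ of internal nodes, write $z(\A)=\sum_{u\in\A}|N_u|$. We claim that, with positive probability,
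\begin{equation}\label{eq:expand}
\Bigl|\bigcup_{u\in\A}N_u\Bigr|\ge(1-\delta)z(\A)\qquad\text{whenever }z(\A)\le\gamma n.
\end{equation}
Reveal the elements of all the sets $N_u$ one at a time, parents first. Given the past, each is uniform among at least $n/2$ candidates. Fix $\A$ with $z=z(\A)\le\gamma n$. Each of its $z$ elements repeats an earlier one of them with conditional probability at most $2\gamma$. So \eqref{eq:expand} fails for $\A$ with probability at most $2^z(2\gamma)^{\delta z}=2^{-z}$. There are at most $D^L$ internal nodes, each with $|N_u|\ge DL$, so $\sum_u2^{-|N_u|}\le1/2$. The total failure probability is therefore at most $\prod_u(1+2^{-|N_u|})-1<1$. Fix a choice satisfying \eqref{eq:expand}.

\emph{The matroid.}
For $Y\subseteq U$, let $\nu_u(Y)$ be the size of $Y\cap E_u$ minus its rank in $M_u$. Let $\A(Y)$ be the family of internal nodes with $F_u\subseteq Y$, and define
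\[
\Phi(Y)=|Y|-\sum_{u\in\A(Y)}\nu_u(Y).
\]
Both $\nu_u$ and the indicator of $F_u\subseteq Y$ are non-negative, monotone and supermodular. Their product is then supermodular, so $\Phi$ is submodular.

Since $X_u$ is independent in $M_u$, we have $\nu_u(Y)\le|Y\cap N_u|-|F_u|$ for $u\in\A(Y)$. Thus every $\A\subseteq\A(Y)$ with $z(\A)\le\gamma n$ satisfies
\begin{equation}\label{eq:Y}
|Y|\overset{\text{(i)}}{\ge}\sum_{u\in\A}|Y\cap N_u|-\delta z(\A)\overset{\text{(ii)}}{\ge}\sum_{u\in\A}\nu_u(Y)+\delta z(\A).
\end{equation}
Inequality (i) follows from \eqref{eq:expand}, and inequality (ii) uses $|F_u|\ge2\delta|N_u|$.

Suppose that $|Y|\le x_0$, and let $z=z(\A(Y))$. If $z>\gamma n\ge4\mu x_0$, then some subfamily $\A$ has $3\mu x_0\le z(\A)\le\gamma n$, and \eqref{eq:Y} gives $|Y|\ge3x_0/2$, a contradiction. So \eqref{eq:Y} applies to $\A(Y)$ and gives $\Phi(Y)\ge\delta z$. Also $\Phi(Y)\ge|Y|-z$. Together these imply
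\begin{equation}\label{eq:coercive}
\Phi(Y)\ge\frac{|Y|}{3\mu}\qquad\text{whenever }|Y|\le x_0.
\end{equation}
Apply Lemma~\ref{lem:trunc} with $s(Y)=|Y|$, $t=x_0$ and $\rho=\lfloor x_0/(6\mu)\rfloor$. The resulting $f$ is integer-valued with $f(v)\le1$, so it is a matroid. The set $X_{\mathrm{root}}$ has more than $x_0/2$ elements. Hence it spans $f$, and the rank of $f$ is $\rho=\Omega(n)$.

We claim that $f(v\mid X)=0$ whenever $F_u\subseteq X$ and $X\cap E_u$ spans $v$ in $M_u$. This is clear if $f(X)=\rho$. Otherwise let $Y$ attain the minimum defining $f(X)$. By \eqref{eq:coercive}, $|Y|\le3\mu(\rho-1)\le x_0/2-1$. If $v\notin Y$, then adding $v$ to $Y$ increases $\nu_u$ by one and decreases no other subtracted term. Therefore $f(X\cup v)\le\Phi(Y\cup v)\le\Phi(Y)=f(X)$.

\emph{The inequality.}
Let $g\in\G$ preserve the dependencies of $f$. By the claim, $g(\cdot\mid F_u)$ preserves those of $M_u$. Group the copies of each element of $M$ and apply \eqref{eq:M}. If $u'$ is a uniform child of $u$, we obtain
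\[
g(X_u)\le g(F_u)+g(E_u\mid F_u)\le g(F_u)+2\Ex g(X_{u'}\mid F_u)\le2\Ex g(X_{u'}).
\]
The sets at the leaves have size $2JaDL=O(\log n)$, and $2^L\le(J^L)^{\varepsilon/2}\le n^{\varepsilon/2}$. Hence
\[
g(U)=g(X_{\mathrm{root}})\le O(n^{\varepsilon/2}\log n)\max_vg(v)\le n^{\varepsilon}\max_vg(v)
\]
for large $n$. If $g$ also $\theta$-approximates $f$, this gives $\rho\le n^\varepsilon\theta$.
\end{proof}

\section{Future Directions}
The first remaining question is the best factor in terms of $n$ when dependencies need not be preserved. For entropy functions, Theorem~\ref{thm:rank} gives a lower bound $n^{\Omega(1)}$, and the upper bound for coverage functions in~\cite{DDSSS} applies. We do not determine the exponent. The obstacle in our argument is that the low-rank sets contain far more elements than the rows.

The second concerns symmetric submodular functions. Is there a similar theorem for classes closed under merging elements, such as the entanglement entropies of pure quantum states? Our composition uses monotonicity when it merges elements that come from different rows.

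\appendix

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
\begin{proof}
Since $\G$ is a proper convex cone, there is a homogeneous linear inequality, on some ground set $V$, that holds for $\G$ and fails for some polymatroid. Polymatroids are non-negative, so we may round its coefficients to nearby rationals in the direction that keeps it valid, and then clear denominators. The polymatroids on $V$ form a rational polyhedral cone, so an integer-valued one violates the inequality. By Helgason's theorem and closure under grouping, we may assume that the violator is a matroid $f$. After padding with empty sets, the inequality reads
\[
\sum_{i=1}^mg(A_i)\le\sum_{i=1}^mg(B_i),
\qquad\text{while}\qquad
\alpha:=\frac1m\sum_if(A_i)>\beta:=\frac1m\sum_if(B_i).
\]

Let $p$, on the ground set $E$, be the direct sum of $N$ copies of $f$. Form a random set $A\subseteq E$ by choosing a uniform $A_i$ in each copy, independently, and form $B$ in the same way from the $B_i$. Then $\Ex g(A)\le\Ex g(B)$ for all $g\in\G$ on $E$. To see this, change the copies from $A$ to $B$ one at a time. At each step, apply the inequality to $g$ conditioned on the sets chosen in the other copies.

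Put $\tau=\lceil N(2\alpha+\beta)/3\rceil$ and $\sigma=\lfloor N(\alpha+2\beta)/3\rfloor$. By Hoeffding's inequality, each of the events $p(A)<\tau$ and $p(B)>\sigma$ has probability at most $\zeta=e^{-\Omega(N)}$.

For each of the $m^N$ outcomes of $A$ that has rank at least $\tau$, list an independent $\tau$-subset of it as a row. Then $(1-\zeta)\Ex g(T)\le\Ex g(A)$. List each outcome of $B$ of rank at most $\sigma$ as an output. For every other outcome, list each of its singletons as an output. There are at most $(1+\zeta|E|)m^N$ outputs, so subadditivity gives $\Ex g(B)\le(1+\zeta|E|)\Ex g(S)$. This is a gadget of type $(\tau,1,\sigma,\lambda)$ with $\lambda=(1+\zeta|E|)/(1-\zeta)$. As $N\to\infty$,
\[
\frac{\lambda(\sigma+1)}{\tau}\to\frac{\alpha+2\beta}{2\alpha+\beta}<1.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:compose}}\label{app:compose}
Put
\[
\eta=\frac1{\sigma+1},\qquad\delta=\frac{\eta}{4L},\qquad t=2\tau_1D^L,\qquad N=8LD^2t^5(2D)^{2/\delta}.
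\]

\subsection{The Wiring}
At each level $i=1,\dots,L$, take $N$ \emph{boxes}, each with $D$ numbered entries and $D$ numbered exits. For $i<L$, choose a perfect matching between the exits at level $i$ and the entries at level $i+1$. This defines a multigraph on the boxes, with edges directed towards higher levels.

\begin{claim}\label{cl:sparse}
The matchings can be chosen so that every subgraph $(W,F)$ with $|W|\le t$ satisfies $|F|\le(1+\delta)|W|$.
\end{claim}

\begin{proof}
Choose them uniformly and independently. If the property fails, some connected subgraph has $k\le t$ vertices and at least $k+j$ edges, where $j=\lfloor\delta k\rfloor+1$. Describe it by a starting box, the entries and exits used by a walk around a spanning tree, and the exits of $j+1$ further edges, naming boxes by their order of discovery. There are at most $LN(2D)^{2k}(Dk)^{j+1}$ descriptions.

Fix a description and reveal the matchings, first along the walk and then at the further exits. Each further exit must be still unrevealed and must lead to one of the $k$ boxes. This has conditional probability at most $Dk/(DN-Dk)\le2k/N$. Since $k\le j/\delta$, the failure probability for a given $k$ is at most
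\[
LN(2D)^{2k}\Bigl(\frac{2Dk^2}N\Bigr)^{j+1}\le2LDt^2\Bigl(\frac{2Dt^2(2D)^{2/\delta}}N\Bigr)^j\le\frac1{2t}.
\]
Now sum over $k\le t$.
\end{proof}

Fix such matchings. In a subgraph, a \emph{sink} is a vertex of out-degree $0$, and the \emph{surplus} of a vertex of out-degree $d$ is $\max\{d-1,0\}$.

\begin{claim}\label{cl:sinks}
Let $(W,F)$ be a subgraph with $|W|\le t$ that has $a$ sinks and total surplus $x$. Then $|W|-|F|+\eta x\ge\eta a/2$ and $a\ge|W|/D^L$.
\end{claim}

\begin{proof}
We first show that $|F|-|W|\le\eta x/2$. Repeatedly delete a vertex of in-degree $0$ and out-degree at most $1$. This leaves $x$ unchanged and does not decrease $|F|-|W|$. In the remaining graph $(W',F')$, the out-degree of each vertex is at most its in-degree plus twice its surplus. By induction on the level, at most $2x$ edges leave each level, so $|F'|\le2Lx$. If $|F'|>|W'|$, then Claim~\ref{cl:sparse} gives $|F'|-|W'|\le\delta|F'|\le\eta x/2$. Otherwise there is nothing to prove.

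Counting out-degrees gives $|W|-|F|=a-x$. Hence $x\le a/(1-\eta/2)$, and
\[
|W|-|F|+\eta x=a-(1-\eta)x\ge\eta a/2.
\]
Finally, every vertex has a directed path to a sink, and each sink is reached from at most $1+D+\dots+D^{L-1}\le D^L$ vertices.
\end{proof}

\subsection{The Inequality}
A matched pair of an exit and an entry is an \emph{internal port}. The entries at level $1$ are \emph{bottom ports}, and the exits at level $L$ are \emph{top ports}. Bottom ports have height $0$, and the exits at level $i$ have height $i$. Each port holds its own ordered set of \emph{nodes}: $\tau_1$ nodes at height $0$ and $\kappa_i$ nodes at height $i\ge1$.

A box $G$ at level $i$ labels its nodes by subsets of the ground set of $\Gamma_i$. The nodes of its $j$th entry are labelled by the singletons of the $j$th row, and the nodes of its $j$th exit by the pieces of the $j$th output. This is possible because $\kappa_{i-1}=\tau_i$. For a set $Y$ of nodes, let $A_G(Y)$ be the union of the labels that $G$ gives to members of $Y$.

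An entry node $u$ of $G$ is \emph{directly below} an exit node $v$ of $G$ if $A_G(u)\subseteq A_G(v)$. Let \emph{below} be the reflexive and transitive closure of this relation. Let $E$ be the set of nodes in bottom ports, and let $B(Y)\subseteq E$ consist of those below some member of $Y$. The rows of the new gadget are the bottom ports, and its outputs are the sets $B(Q)$ for top ports $Q$. We have $|E|=ND\tau_1\le\tau_1^6C_0^L$ for a suitable $C_0=C_0(D,\sigma)$.

Let $g\in\G$ be a function on $E$, and let $b_i$ be the average of $g(B(P))$ over the ports $P$ of height $i$. Fix a box $G$ at level $i$. Group $g$ by sending each element $e$ of $\Gamma_i$ to the union of the sets $B(u)$, over the entry nodes $u$ of $G$ labelled $\{e\}$. On the $j$th row, the grouped function is at least $g(B(P))$, where $P$ is the $j$th entry. On the $j$th output, it equals $g(B(Q))$, where $Q$ is the $j$th exit. Applying \eqref{eq:gadget} for $\Gamma_i$ and averaging over $G$ gives $b_{i-1}\le\lambda_ib_i$. Thus $b_0\le b_L\prod_i\lambda_i$, as required. If $\Gamma_1$ is $k$-sampled, the same argument applies with $b_0$ defined by $k$-subsets of bottom ports.

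\subsection{The Polymatroid}
Give each node at height $i$ the weight $w_i=\prod_{j\le i}(\sigma_j+1)$, so that $w_0=1$. For a set $Y$ of nodes, let $m_P(Y)$ be the weight of its part in the port $P$. For a box $G$ at level $i$, define
\[
f_G(Y)=w_{i-1}\Bigl(p_i(A_G(Y))+\sum_{\substack{v\in Y\\\text{exit node of }G}}\bigl(\sigma_i+1-p_i(A_G(v))\bigr)\Bigr),
\]
and put
\[
\Phi(Y)=\frac2\eta\Bigl(\sum_Gf_G(Y)-\sum_{P\text{ internal}}m_P(Y)\Bigr).
\]
Each $f_G$ is a polymatroid and each $m_P$ is additive, so $\Phi$ is submodular. Let $s(Y)$ be the number of boxes that have a node in $Y$.

\begin{claim}\label{cl:phi}
If $s(Y)\le t$, then $\Phi(Y)\ge\max_Pm_P(Y)$ and $\Phi(Y)\ge s(Y)/D^L$.
\end{claim}

\begin{proof}
For every box $G$ and each of its ports $P$,
\begin{equation}\label{eq:box}
f_G(Y)\ge m_P(Y)+\eta\sum_{\substack{Q\text{ exit of }G\\Q\ne P}}m_Q(Y).
\end{equation}
Indeed, if $P$ is an entry, then $p_i(A_G(Y))\ge|Y\cap P|$, because every subset of a row has value equal to its size. If $P$ is an exit, then $p_i(A_G(Y))\ge\sum_{v\in Y\cap P}p_i(A_G(v))$, because the values of the pieces of an output add up. Together with the summands of $f_G$ for $v\in Y\cap P$, this accounts for $m_P(Y)$. In both cases, each remaining exit node in $Y$ contributes at least $w_{i-1}\ge\eta w_i$. This proves \eqref{eq:box}.

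For $z\ge0$, call a port \emph{heavy} if $m_P(Y)>z$. Let $W_z$ be the set of boxes with a heavy port, and let $F_z$ be the set of heavy internal ports. Then $(W_z,F_z)$ is a subgraph with at most $t$ vertices. Let it have $a_z$ sinks and total surplus $x_z$. Apply \eqref{eq:box} in each box with $P$ a port maximizing $m_P(Y)$, and write each weight as the length of the interval of $z$ on which its port is heavy. With Claim~\ref{cl:sinks}, this gives
\[
\Phi(Y)\ge\frac2\eta\int_0^\infty\bigl(|W_z|+\eta x_z-|F_z|\bigr)\,dz\ge\int_0^\infty a_z\,dz.
\]
We have $a_z\ge1$ for $z<\max_Pm_P(Y)$. For $z<1$ we have $|W_z|=s(Y)$, and so $a_z\ge s(Y)/D^L$.
\end{proof}

Since $t/2=\tau_1D^L$, Lemma~\ref{lem:trunc} applies with $\rho=\tau_1$. Let $f$ be the resulting polymatroid, restricted to $E$. By Claim~\ref{cl:phi}, $f(Z)\ge|Z|$ for every subset $Z$ of a bottom port.

Next, let $Q$ be a top port and let $Y$ be the set of all nodes below its nodes. Then $s(Y)\le D^L\le t/2$. Each node is an entry node of at most one box. So in every box $G$, each entry node in $Y$ is directly below an exit node of $G$ in $Y$. It follows that $A_G(Y)$ is the union of the labels of these exit nodes, and by subadditivity $f_G(Y)$ is at most their total weight. When we sum over $G$, the internal ports cancel, and
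\[
f(B(Q))\le\Phi(Y)\le\frac2\eta\,m_Q(Y)=2(\sigma+1)\kappa_Lw_L.
\]

Finally, put $p(X)=\min_{Z\subseteq X}\bigl(f(Z)+|X\setminus Z|\bigr)$. This standard operation gives a polymatroid with $p\le f$ and $p(e)\le1$. Every bottom port has $p$-value $\tau_1$, and $f\le\tau_1$, so $p(E)=\tau_1$. The outputs obey the required bound because $p\le f$. Since $2/\eta$ and the $w_i$ are integers, $qp$ is integer-valued whenever all $qp_i$ are. This completes the proof of Lemma~\ref{lem:compose}.\qed

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}
\begin{proof}
Let $x$ be a uniform point of $[m]^y$ and let $s=\Ex g(x)$, so that $s\le\ell_1$. For $I\subseteq[y]$, an \emph{$(I,n)$-sample} consists of $n$ points, each obtained from $x$ by independently resampling the coordinates in $I$. For such a sample $Z$, put $h_I(n)=\Ex g(Z)/n$. The point $x$ and the points of $Z$ are exchangeable, so submodularity gives $\Ex g(x\mid Z)\le h_I(n)$. Monotonicity gives $h_{\{i\}}(k)\le\ell_i/k$.

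We claim that for $2\le i\le y$ and every $n$, there is $n'$, depending only on $n$, $k$ and $y$, such that
\begin{equation}\label{eq:step}
h_{[i]}(n')\le h_{[i-1]}(n)+h_{\{i\}}(k)+\frac s{3yk}.
\end{equation}
In the proof of this claim, independence is understood conditionally on $x_{i+1},\dots,x_y$. Let $Z$ be an $([i-1],n)$-sample and let $Z'$ be an $(\{i\},k)$-sample. They are independent, since $Z$ uses only $x_i$ and $Z'$ uses only $x_1,\dots,x_{i-1}$. Let $W_j$ be the union of the first $j$ terms of a sequence of independent copies of $Z$, independent also of $(x,Z,Z')$.

For any set $W$ we have $g(x\mid W)=g(Z'\mid W)+g(x\mid W\cup Z')-g(Z'\mid W\cup x)$. We also have $g(Z'\mid W\cup x)\ge g(Z'\mid W\cup Z)-g(x\mid Z)$. Therefore
\[
g(x\mid W_j)\le g(x\mid Z)+g(x\mid Z')+g(Z'\mid W_j)-g(Z'\mid W_j\cup Z).
\]
The pair $(Z',W_j\cup Z)$ has the same law as $(Z',W_{j+1})$. So when we take expectations and average over $0\le j<b$, the last two terms telescope. As $\Ex g(Z')\le ks$, we get
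\[
\Ex g(x\mid W_b)\le h_{[i-1]}(n)+h_{\{i\}}(k)+ks/b.
\]
An $([i],n')$-sample $V$ independent of $W_b$ satisfies
\[
\Ex g(V)\le\Ex g(W_b)+n'\Ex g(x\mid W_b)\le bns+n'\Ex g(x\mid W_b).
\]
Taking $b=6yk^2$ and $n'=6ykbn$ proves \eqref{eq:step}.

Starting from $h_{[1]}(k)$ and iterating \eqref{eq:step}, we find $n=n(y,k)$ with $h_{[y]}(n)\le\frac4{3k}\sum_i\ell_i$. Suppose that $m\ge3yn^2$. With probability at least $2/3$, no two of $n$ independent uniform points agree in a coordinate. Conditioned on this event, they are distributed as a uniform $n$-subset $\Delta'$ of a uniform diagonal $\Delta$. By submodularity,
\[
\frac{\Ex g(\Delta)}m\le\frac{\Ex g(\Delta')}n\le\frac32h_{[y]}(n)\le\frac2k\sum_i\ell_i.\qedhere
\]
\end{proof}

\section{Application to Size Bounds under Functional Dependencies}\label{app:db}
Let $R\subseteq[N]^U$ be a relation with attribute set $U$. It satisfies the \emph{functional dependency} $X\to v$ if any two of its tuples that agree on $X$ also agree on $v$. Given a set $\Sigma$ of dependencies, let $b(\Sigma)$ be the maximum of $h(U)$ over polymatroids $h$ that have $h(v)\le1$ for all $v$ and $h(v\mid X)=0$ for all $X\to v$ in $\Sigma$. Applying Shannon's inequalities to a uniform tuple shows that $|R|\le N^{b(\Sigma)}$ for every $R$ satisfying $\Sigma$. This is the \emph{polymatroid bound} for these constraints~\cite{ANS,Suciu}. Its exponent never exceeds $n$, and the next corollary shows that it can be too large by nearly this whole factor.

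\begin{corollary}
For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, there is a set $\Sigma$ of $n^{O(1)}$ functional dependencies on $n$ attributes with the following properties. The exponent $b(\Sigma)$ is at least $cn$, yet for every $N$, every relation in $[N]^n$ that satisfies $\Sigma$ has at most $N^{n^\varepsilon}$ tuples.
\end{corollary}

\begin{proof}
Take the construction of Section~\ref{sec:dep} for the class generated by entropy functions. Let $\Sigma$ contain $X_{\mathrm{root}}\to v$ for all $v$. Add $F_u\cup X\to v$ whenever $X$ and $v$ lie in one copy of $M$ in $M_u$ and $X$ spans $v$ there. The tree has $n^{O(1)}$ nodes and $M$ has constant size, so $|\Sigma|=n^{O(1)}$.

The matroid $f$ satisfies these dependencies, so $b(\Sigma)\ge cn$. They are also the only dependencies needed for the bound on $g(U)$ in that section. If $R$ is non-empty and satisfies $\Sigma$, then so does the entropy function $g$ of a uniform tuple of $R$. Hence $\log|R|=g(U)\le n^\varepsilon\log N$.
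\end{proof}

\end{document}
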